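# PENALTY FUNCTIONS WITHOUT A PENALTY PARAMETER: A FIRST ORDER OBSTRUCTION AND A SECOND ORDER CONSTRUCTION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Smooth exact penalty functions contain a parameter, which Glad and Polak showed how to adjust by a test. This paper asks whether the parameter and the test can be removed.

At first order they cannot. Consider any continuously differentiable formula that reads a fixed number of derivatives at a fixed number of points, and whose level sets stay compact under errors in these readings. On some problem with two variables and regular constraints, it has a stationary point that does not yield a Kuhn–Tucker point. Auxiliary variables and adaptively chosen points do not help.

At second order they can. For smooth problems with regular constraints and coercive constraint violation, we give an explicit smooth function with no parameter and with compact level sets. Its second order stationary points yield Kuhn–Tucker points, and its local and global minimizers yield exactly the local and global solutions.

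## 1. INTRODUCTION

The multiplier methods of Hestenes [9] and Powell [15] solve $\min\{f(x)\mid h(x)=0\}$ by repeatedly minimizing

$$f(x)+\langle\psi,h(x)\rangle+\frac c2\|h(x)\|^2$$

and revising $\psi$ and $c$. Fletcher [6] replaced $\psi$ by a function of $x$, so that one minimization suffices once $c$ exceeds a threshold. That threshold is not known in advance. Mukai and Polak [13], for equalities, and Glad and Polak [7], for equalities and inequalities, supplied a test that raises $c$ when necessary. It does so only finitely often if the iterates remain bounded. It can be combined with any unconstrained method whose accumulation points are stationary.

The remaining step would be to replace $c$ by a formula as well. The obvious attempt fails: $c(x)$ must dominate certain derivatives of the data, and its gradient then brings in derivatives of the next order. But many other devices are available. One can make the multiplier a variable [2], make a regularization parameter a variable [10], or evaluate the objective at a corrected point [18]. All of these constructions retain a parameter with a problem dependent threshold; see also [3,4]. The impossibility results known to us, such as that of Bertsekas [1], concern penalty terms that depend on constraint values alone.

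We prove three results.

1. No formula of the kind described in the abstract, with a continuous rule for recovering $x$, has only Kuhn–Tucker points as its stationary points on all regular problems (Theorem 1). For such formulas, and for unconstrained methods that promise only stationarity, an adjustment like that of [7] is unavoidable.
2. If the constraints are regular and their violation is coercive, one explicit function suffices for methods that find second order stationary points (Theorem 2 and its corollaries). No test or bound on the data is needed, and boundedness of the iterates is a conclusion.
3. That function reads the data at two points. For equality constraints, no continuous function with compact level sets that reads the objective only at the current point can avoid false local minimizers (Theorem 3).

The proof of Theorem 1 rests on the involutivity theorem of Kashiwara and Schapira [11]. The use of the sheaf of an epigraph to study critical points comes from symplectic topology; see [16,17]. In Theorem 2 we use Fletcher's multiplier with a regularization of the kind introduced by Lucidi [12]. Pointwise thresholds for Fletcher's function, like the one in Lemma 4, appear in [5,8]. The new element of the construction is the mechanism by which the minimization itself enforces the threshold.

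## 2. THE PROBLEM AND BUILDING BLOCKS FOR THE PROOF

We consider

$$\min\{f(x)\mid g(x)\le0,\ h(x)=0\},\qquad x\in\mathbb R^n. \tag{1}$$

**Notation:** K-T stands for Kuhn–Tucker. A *second order point* of a function is a point where its gradient vanishes and its Hessian is positive semidefinite. Matrices carry the Frobenius norm. Manifolds are smooth, nonempty and without boundary. □

**Assumption 1:** The functions $f,g,h$ are $C^\infty$. □

**Assumption 2:** At every $x$, the gradients of the components of $h$, together with those of the components $g_j$ with $g_j(x)\ge0$, are linearly independent. □

**Assumption 3:** $\|g(x)_+\|^2+\|h(x)\|^2\to\infty$ as $\|x\|\to\infty$. □

Assumption 2 is the regularity condition of [7]. Unlike [7], we allow degenerate K-T points.

The obstruction already appears in a small class of problems. Let $n=2$, $U=(-1,1)^2$ and $g(x)=x_1^2-4$. Let $\mathcal P$ consist of the smooth pairs $p=(f,h)$ such that

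$$p=\bar p\triangleq(\|x\|^2,\ x_2)\ \text{ outside }U,\qquad \partial h/\partial x_2>0\ \text{ everywhere}. \tag{2}$$

These problems satisfy Assumptions 1–3. The inequality serves only to secure Assumption 3, and it is inactive at all K-T points.

Fix $r\ge1$. Let $jp(x)\in\mathbb R^I$ list the partial derivatives of $f$ and $h$ of orders $0,\dots,r$, and let $e_\iota$, $\iota\in I$, be the unit vectors. The index $0\in I$ will stand for the value of $h$.

**Definition 1:** A *perturbation* is a smooth map $\varphi:\mathbb R^2\to\mathbb R^I$ that vanishes outside $U$. A *field* is a map $\sigma=j\bar p+\varphi$, with $\varphi$ a perturbation, whose component standing for $\partial h/\partial x_2$ is positive. □

The components of a field need not be derivatives of one another. A field describes subroutines that return the data with errors.

**Definition 2:** A *formula* consists of a manifold $Z$, integers $k,r\ge1$, and maps $Y_1,\dots,Y_k,\Phi,X$. Given a field $\sigma$ and $z\in Z$, it computes

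$$\begin{aligned}
y_i&=Y_i(z,\sigma(y_1),\dots,\sigma(y_{i-1}))\in\mathbb R^2,\qquad i=1,\dots,k,\\
F_\sigma(z)&=\Phi(z,\sigma(y_1),\dots,\sigma(y_k))\in\mathbb R,\\
X_\sigma(z)&=X(z,\sigma(y_1),\dots,\sigma(y_k))\in\mathbb R^2.
\end{aligned} \tag{3}$$

The maps $Y_i$ and $\Phi$ are $C^1$, and $X$ is continuous, on open sets containing all the arguments that arise.

The formula is *proper* if $\{(z,\sigma)\mid\sigma\in K,\ F_\sigma(z)\le t\}$ is compact for every $t$ and every compact set $K$ of fields lying in a finite dimensional affine space.

It is *exact* for $p$ if $X_{jp}(z)$ is a K-T point whenever $z$ is a stationary point of $F_{jp}$. □

For example, Fletcher's function with any fixed $c>2$ is a proper formula. For each $p\in\mathcal P$ it is exact when $c$ is large enough. The ordinary Lagrangian, as a function of $(x,\psi)$, is exact for every $p\in\mathcal P$, but it is not proper.

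We shall need to follow stationary points as the data change, although they may be degenerate or not isolated. The next proposition selects those that can be followed. Let $B\subset\mathbb R^d$ be open and nonempty. Let $G:Z\times B\to\mathbb R$ be $C^1$, with $\{(z,b)\mid b\in K,\ G(z,b)\le t\}$ compact for all $t$ and all compact $K\subset B$. Put

$$C(b,t)\triangleq\{z\mid G(z,b)=t,\ d_zG(z,b)=0\}.$$

These sets are compact and depend upper semicontinuously on $(b,t)$. We say that an open set $V\subset Z$ *separates* at $(b,t)$ if its boundary misses $C(b,t)$. This is an open condition on $(b,t)$.

**Proposition 1:** To each such $G$ one can assign a nonempty closed set $\Lambda=\Lambda(G)\subset B\times\mathbb R\times\mathbb R^d$ with the following properties.

(a) If $(b,t,\nu)\in\Lambda$, then $\nu=\nabla_bG(z,b)$ for some $z\in C(b,t)$.

(b) If $G$ is obtained from another such function $G'$ by setting some parameters to zero, then every point of $\Lambda(G)$ extends to a point of $\Lambda(G')$ at which those parameters are zero.

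(c) Let $H(b,\nu)$ be smooth on an open set $O$, and vanish at the points of $\Lambda$ with $(b,\nu)\in O$. Then any solution of

$$\dot b=\nabla_\nu H,\qquad\dot\nu=-\nabla_bH,\qquad\dot t=\langle\nu,\nabla_\nu H\rangle \tag{4}$$

that stays in $O$ and meets $\Lambda$ lies in $\Lambda$.

(d) Suppose that $G$ does not depend on $b_d$. Over the set of $(b,t)$ at which $V$ separates, there is a relatively closed subset $\Lambda_V$ of $\Lambda$ with property (c), and $\Lambda_Z=\Lambda$. If $V,V_1,\dots,V_m$ separate at $(b,t)$ and the sets $V_i\cap C(b,t)$ partition $V\cap C(b,t)$, then $\Lambda_V=\bigcup_i\Lambda_{V_i}$ over $(b,t)$. Empty sets and $m=0$ are allowed.

**Proof:** The microsupport $SS(\mathcal F)$ of a bounded complex of sheaves of real vector spaces on a manifold is the closure of the set of covectors $d\vartheta(w)$ such that $\vartheta(w)=0$ and $(R\Gamma_{\{\vartheta\ge0\}}\mathcal F)_w\ne0$. It is invariant under positive scaling. We use proper base change and the following results of [11].

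- (S1) If $\vartheta$ is $C^1$ and $d\vartheta\neq0$, the nonzero covectors in the microsupport of the constant sheaf on $\{\vartheta\ge0\}$ are the positive multiples of $d\vartheta$ along $\{\vartheta=0\}$ (Proposition 5.3.3).
- (S2) If $\pi$ is smooth and is proper on the support of $\mathcal G$, each covector in $SS(R\pi_*\mathcal G)$ pulls back, at some point of the fibre, to a covector in $SS(\mathcal G)$ (Proposition 5.4.4).
- (S3) If no nonzero conormal of a closed submanifold lies in $SS(\mathcal F)$, each covector in the microsupport of the restriction of $\mathcal F$ is the restriction of a covector in $SS(\mathcal F)$ (Proposition 5.4.13).
- (S4) If a smooth function on an open subset of the cotangent bundle vanishes on $SS(\mathcal F)$ there, then that part of $SS(\mathcal F)$ is a union of integral curves of its Hamiltonian field (Theorem 6.5.4 and Proposition 6.5.2).

Let $\mathcal G$ be the constant sheaf on $\{t\ge G(z,b)\}$. The projection $\pi(z,b,t)=(b,t)$ is proper on this set. Define

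$$\mathcal F=R\pi_*\mathcal G,\qquad\Lambda=\{(b,t,\nu)\mid(b,t;-\nu,1)\in SS(\mathcal F)\}.$$

Facts (S1) and (S2) give (a). They also show that every nonzero covector in $SS(\mathcal F)$ has a positive $t$-component. Hence (S3) and base change give (b). Property (c) is (S4) applied to $-H(b,-\xi/s)$, where $(\xi,s)$, $s>0$, are the coordinates dual to $(b,t)$.

To see that $\Lambda\ne\emptyset$, minimize $G(z,b)+M\|b-b^0\|^2$ over $Z\times K$, where $K\subset B$ is a closed ball centred at $b^0$. For large $M$, a minimizer $(\hat z,\hat b)$ has $\hat b$ interior to $K$. Let $\vartheta$ be $t+M\|b-b^0\|^2$ minus the minimum value. At $(\hat b,G(\hat z,\hat b))$ the function $\vartheta$ vanishes, and the stalk of $\mathcal F$ is the cohomology of a nonempty compact set. Nearby, $\mathcal F$ is supported in $\{\vartheta\ge0\}$. So $d\vartheta\in SS(\mathcal F)$ at that point.

For (d), let $\vartheta(b,t)=0$ and $d\vartheta(b,t)=(-\nu,1)$. By base change,

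$$(R\Gamma_{\{\vartheta\ge0\}}\mathcal F)_{(b,t)}=R\Gamma(Z,\mathcal C_\vartheta),\qquad
\mathcal C_\vartheta\triangleq(R\Gamma_{\{\vartheta\circ\pi\ge0\}}\mathcal G)|_{Z\times\{(b,t)\}}.$$

By (S1), $\mathcal C_\vartheta$ is supported on the points of $C(b,t)$ at which $\nabla_bG=\nu$. Its cohomology therefore splits as a direct sum over any finite partition of $C(b,t)$ into compact sets. Let $\Lambda_V$ be the closure of the set of $(b,t,\nu)$ for which the summand belonging to $V\cap C(b,t)$ is nonzero for some $\vartheta$. A partition by separating sets persists for nearby $(b,t)$. This proves all of (d) except property (c).

That property is local, so fix $(b^0,t^0)$. Take a smooth $\zeta:Z\to[0,1]$ equal to $0$ near $V\cap C(b^0,t^0)$ and to $1$ near the rest of $C(b^0,t^0)$. Put $\tilde G=G+(b_d-b_d^0)\zeta$. For $(b,t)$ near $(b^0,t^0)$, the stationary points of $\tilde G(\cdot,b)$ at level $t$ lie in these two neighbourhoods. In the first, $\tilde G=G$. In the second, $\partial\tilde G/\partial b_d=1$. Thus, over a neighbourhood of $(b^0,t^0)$,

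$$\Lambda_V=\Lambda(\tilde G)\cap\{\nu_d<1/2\},$$

and (S4) applies. □

Sheaves will not be needed again.

## 3. THE OBSTRUCTION AT FIRST ORDER

Fix a proper formula. We shall select a stationary point whose value depends on as much of the data as possible, and show that these data lie off the feasible set. Such a point will be unable to follow a K-T point that disappears.

Call a field *admissible* if $\partial\sigma_0/\partial x_2>0$. The admissible fields form a convex set containing $jp$ for all $p\in\mathcal P$. A *family* is a map

$$b\mapsto\sigma^b=j\bar p+\sum_{i=1}^db_i\varphi^i,$$

defined on the open set $B$ where $\sigma^b$ is an admissible field. The perturbations $\varphi^i$ need not be independent. We require that they include all $\chi_Ux^\alpha e_\iota$ with $|\alpha|<2k$, where $\chi_U$ is a fixed smooth function that is positive on $U$ and zero elsewhere. Proposition 1 applies to $G(z,b)=F_{\sigma^b}(z)$.

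By the chain rule in (3), the derivative of $F_\sigma(z)$ in the direction of a perturbation $\varphi$ has the form

$$\nu(\varphi)=\sum_{y\in S}\sum_{\iota\in I}c_{y\iota}\,\varphi_\iota(y), \tag{5}$$

where $S\subset U$ has at most $k$ points and each vector $c_y$ is nonzero. We call the points of $S$ *atoms*, and we call a pair $(y,\iota)$ *active* if $c_{y\iota}\ne0$. Polynomials of degree less than $2k$ interpolate arbitrary values at $2k$ points. Hence a functional (5) is determined by its values on the $\varphi^i$.

By Proposition 1(a), each point of $\Lambda$ therefore defines a triple $(\sigma,t,\nu)$ with $\nu$ of the form (5). We call these triples *essential*. By Proposition 1(b), a triple remains essential when the family is enlarged. We shall add finitely many perturbations to the family whenever they are needed.

The *score* of an essential triple is the list of three integers

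$$\big(\text{number of atoms},\ \text{number of active pairs},\ \text{number of atoms with }\sigma_0(y)\ne0\big).$$

There are finitely many possible scores. A triple is *extremal* if its score is lexicographically largest among the essential triples of all families.

Let $(\sigma,t,\nu)$ be extremal. For each atom $y$, choose a cutoff $\omega_y$ equal to $1$ near $y$, with the supports disjoint and contained in $U$. Choose a second cutoff $\omega'_y$, supported where $\omega_y=1$, with $\omega'_y(y)=1$. Choose also one index $\iota(y)$ active at $y$. For a variable covector $\nu'$, put

$$c_{y\iota}(\nu')=\nu'(\omega_ye_\iota),\qquad
y_j(\nu')=\frac{\nu'(x_j\omega_ye_{\iota(y)})}{\nu'(\omega_ye_{\iota(y)})},\quad j=1,2. \tag{6}$$

Let $O$ be the open set on which $\nu'(\omega_ye_\iota)\neq0$ and $\nu'(\omega'_ye_\iota)\ne0$ for all pairs $(y,\iota)$ active for $\nu$.

An essential triple in $O$ has an atom in the support of each $\omega'_y$. By maximality of the first entry of the score, it has exactly one there and no others. By maximality of the second entry, it has no additional active indices. Thus every essential triple in $O$ satisfies

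$$\nu'(\varphi)=\sum_{(y,\iota)\text{ active}}c_{y\iota}(\nu')\,\varphi_\iota(y(\nu')). \tag{7}$$

**Lemma 1:** Let $(\sigma,t,\nu)$ be extremal. Let $\varphi$ be a perturbation such that $\sigma+\varphi$ is admissible and

$$\varphi_\iota(y)=0\ \text{ for all active }(y,\iota),\qquad
\sum_\iota c_{y\iota}\nabla\varphi_\iota(y)=0\ \text{ for all atoms }y. \tag{8}$$

Then $(\sigma+\varphi,t,\nu)$ is essential. If $\varphi_0$ vanishes at the atoms, it is extremal.

**Proof:** Let $H(\nu')$ be the left side of (7) minus the right side. It vanishes at the essential triples in $O$. Since $H$ does not depend on $b$, the covector is constant along (4).

By (8), the right side of (7) has zero derivative with respect to $\nu'$ at $\nu$. Hence the field moves with velocity $\varphi$, and $\dot t=\nu(\varphi)=0$. The segment from $\sigma$ to $\sigma+\varphi$ is admissible, so Proposition 1(c) applies. If $\varphi_0$ vanishes at the atoms, the score is unchanged. □

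**Lemma 2:** If $(\sigma,t,\nu)$ is extremal, then $\sigma_0(y)\ne0$ at every atom $y$.

**Proof:** Suppose that $\sigma_0(y)=0$ at an atom $y$. If $(y,0)$ is not active, apply Lemma 1 to a small multiple of $\omega_ye_0$. This raises the third entry of the score, which is impossible. Hence $\lambda\triangleq c_{y0}\ne0$, and we take $\iota(y)=0$.

We may assume that $\sigma_0$ is affine near $y$. Indeed, replacing it by its affine approximation on a small neighbourhood, by means of a cutoff, is a $C^1$-small change that satisfies (8).

The pair $(x_1,\sigma_0)$ is a system of coordinates on $\mathbb R^2$. We can therefore take

$$\omega_y(x)=\beta(x_1-y_1)\,\beta(\sigma_0(x)),$$

where $\beta$ is an even cutoff, equal to $1$ near $0$ and nonincreasing on $[0,\infty)$. We choose its support so narrow that $\sigma_0$ is affine on the support of $\omega_y$.

Consider $H(\sigma',\nu')=\sigma'_0(y(\nu'))$. Shrink $O$ by requiring $\sigma'_0(\tilde y(\nu'))\ne0$ for each atom $\tilde y$ with $\sigma_0(\tilde y)\ne0$. By maximality of the third entry of the score, $H$ vanishes at the essential triples in this set.

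For $0<s\le1$ define

$$\sigma^{(s)}=\sigma-(1-s)\,\omega_y\sigma_0\,e_0,\qquad
\nu^{(s)}(\varphi)=\nu(\varphi)+\lambda(1/s-1)\,\varphi_0(y). \tag{9}$$

These fields are admissible, because $u\beta'(u)\le0$ implies $\partial\sigma_0^{(s)}/\partial x_2\ge s\,\partial\sigma_0/\partial x_2$. The curve (9) stays in $O$, and $y(\nu^{(s)})=y$.

Along this curve, the derivative of $H$ with respect to the field is $\varphi\mapsto\varphi_0(y)$. By (6), its derivative with respect to the covector is the perturbation

$$\frac{\omega_y\,\langle s\nabla\sigma_0(y),x-y\rangle}{\lambda/s}\,e_0=\frac{s^2}{\lambda}\,\omega_y\sigma_0\,e_0,$$

on which $\nu^{(s)}$ vanishes. Hence (9), with $t$ constant, solves (4) in the time variable $\lambda(1-1/s)$. All the triples $(\sigma^{(s)},t,\nu^{(s)})$ are therefore essential.

Now $\{\sigma^{(s)}\mid0\le s\le1\}$ is a compact segment of fields, since the component standing for $\partial h/\partial x_2$ has not been changed. By properness, the derivative of $F_{\sigma^{(s)}}(z)$ in the direction $\omega_ye_0$ is bounded over all $s$ and all $z$ at level $t$. By Proposition 1(a), this derivative takes the value $\nu^{(s)}(\omega_ye_0)=\lambda/s$. Letting $s\to0$ gives a contradiction. □

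We now remove the errors from the field.

**Lemma 3:** There is an extremal triple $(jp,t,\nu)$ with $p\in\mathcal P$.

**Proof:** Let $(\sigma,t,\nu)$ be extremal. By Lemma 1, it is enough to find $p=(f,h)\in\mathcal P$ such that $\varphi=jp-\sigma$ satisfies (8) and $h=\sigma_0$ at the atoms.

First we prescribe the derivatives of $p$ of order at most $r+1$ at each atom $y$. Begin with $jp(y)=\sigma(y)$ and with zero derivatives of order $r+1$. Only the second condition in (8) remains to be arranged.

If $(y,0)$ is the only active pair at $y$, replace $\nabla h(y)$ by $\nabla\sigma_0(y)$. Its second component is positive by admissibility.

Otherwise, select $f$ if an index belonging to $f$ is active at $y$, and select $h$ if not. Let $\rho$ be the highest active order of the selected function; if $h$ is selected, then $\rho\ge1$. Let $Q(\partial)\ne0$ be the homogeneous differential operator formed from its coefficients $c_{y\iota}$ of order $\rho$. Add $T(x-y)$ to the selected function, where $T$ is a homogeneous polynomial of degree $\rho+1$. This changes no active component at $y$, and it changes the second expression in (8) by $Q(\partial)\nabla T$.

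The map $T\mapsto Q(\partial)\nabla T$ is onto $\mathbb R^2$. For if $u$ is orthogonal to its range, then $Q(\partial)\langle u,\partial\rangle$ annihilates all forms of degree $\rho+1$. It is then the zero operator, and so $u=0$. We can thus satisfy (8). In every case, $h(y)=\sigma_0(y)$ and $\partial h(y)/\partial x_2>0$.

A function $f$ with the prescribed derivatives is obtained by using cutoffs. For $h$, add to $\sigma_0$ a term $\omega R$ near each atom $y$, where $R$ is the required polynomial correction and $0\le\omega\le1$ is a cutoff equal to $1$ near $y$. Then

$$\partial_2h=(\partial_2\sigma_0+\omega\,\partial_2R)+R\,\partial_2\omega.$$

Both $\partial_2\sigma_0$ and $\partial_2(\sigma_0+R)$ are positive at $y$. So the bracket exceeds a positive constant, independent of $\omega$, on a neighbourhood of $y$. Also $R(y)=0$. Taking $\omega$ to be a slowly varying function of $\log\|x-y\|$, supported in that neighbourhood, makes the last term as small as we wish. Hence $\partial_2h>0$ and $p\in\mathcal P$. □

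**Theorem 1:** No proper formula is exact for all problems in $\mathcal P$.

**Proof:** Suppose that one is, and take $(jp,t,\nu)$ from Lemma 3. The set $\{h=0\}$ is the graph of a smooth function $x_2=a(x_1)$. By Lemma 2, it contains no atom.

We put a tilted double well on this curve. For small $\varepsilon>0$, choose a smooth $w$ such that

- $w(u)=u^4-2\varepsilon^2u^2$ for $|u|\le1/2$;
- $|w'(u)|\ge1/4$ for $|u|\ge1/2$;
- $w(u)=u^2$ for $|u|\ge1$.

Fix a cutoff $\beta_1$, independent of $\varepsilon$, supported in $(-1,1)$ and equal to $1$ on $[-1/2,1/2]$. Choose a cutoff $\beta_2$, supported in $(-1,1)$, with $\beta_2(0)=1$ and with $\beta_2\circ h$ vanishing near the atoms. For $|\tau|\le2\varepsilon^3$ put

$$f_\tau(x)=f(x)+\beta_2(h(x))\big[w(x_1)+\tau x_1\beta_1(x_1)-f(x_1,a(x_1))\big].$$

Then $p_\tau=(f_\tau,h)\in\mathcal P$. For small $\varepsilon$, its K-T points are the points $(u,a(u))$ with

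$$4u^3-4\varepsilon^2u+\tau=0. \tag{10}$$

Since $8/(3\sqrt3)<2$, the solutions $(\tau,u)$ of (10) form a connected arc with two folds.

The difference $jp_\tau-jp$ vanishes near the atoms. By Lemma 1, the triples $\ell_\tau=(jp_\tau,t,\nu)$ are extremal. By its proof, they lie on one solution of (4) in a single family, for a function $H$ that vanishes on $\Lambda$ near this solution. We include the zero perturbation in that family as its last member, so that Proposition 1(d) applies.

Let $C_\tau$ be the compact set of stationary points of $F_{jp_\tau}$ at level $t$. By exactness, the continuous map $X_{jp_\tau}$ sends it into the finite set of K-T points. Its fibres $C_\tau(x)$ are disjoint compact sets. Call $(\tau,x)$ *marked* if $\ell_\tau\in\Lambda_V$, where $V$ is a separating set with $V\cap C_\tau=C_\tau(x)$. By Proposition 1(d), this does not depend on $V$. Since $\ell_\tau\in\Lambda$, some K-T point is marked for each $\tau$.

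Fix a point $(\tau_0,x_0)$ of the arc and a corresponding $V$. Let $D$ be a disc about $x_0$ whose closure contains no other K-T point of $p_{\tau_0}$. For $\tau$ near $\tau_0$, upper semicontinuity shows that a point of $C_\tau$ lies in $V$ exactly when its image lies in $D$. By Proposition 1(d),

$$\ell_\tau\in\Lambda_V\iff\text{some K-T point of }p_\tau\text{ in }D\text{ is marked}. \tag{11}$$

Since $\Lambda_V$ has property (c), the left side of (11) is independent of $\tau$ near $\tau_0$.

If $(\tau_0,x_0)$ is not a fold, $D$ contains exactly one K-T point for each nearby $\tau$. So the marking is constant along the arc near $(\tau_0,x_0)$. If it is a fold, $D$ contains no K-T point for $\tau$ on one side of $\tau_0$. Then (11) is false for all nearby $\tau$, and no point of the arc near the fold is marked.

The arc is connected, so none of its points is marked. This is a contradiction. □

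Theorem 1 does not say that a descent method is attracted to the false stationary points. We show next that they can all be made to have a direction of negative curvature.

## 4. THE PENALTY FUNCTION F

We begin with

$$\min\{f(x)\mid h(x)=0\},\qquad h:\mathbb R^n\to\mathbb R^\ell, \tag{12}$$

and write $J=\partial h/\partial x$ and $v=\frac12\|h\|^2$. A *second order K-T point* of (12) is a K-T point at which the Hessian of the Lagrangian is positive semidefinite on $\ker J$. We keep Assumptions 1 and 3. We weaken Assumption 2 so as to admit, for example, the unit sphere.

**Assumption 2′:** $J(x)$ has rank $\ell$ at feasible points, and no infeasible point is a second order point of $v$. □

Fix, once for all problems, a smooth $\chi:\mathbb R\to[0,1]$ equal to $1$ on $(-\infty,1/2]$ and to $0$ on $[1,\infty)$. Define

$$\psi=-(JJ^T+\|h\|^2I)^{-1}J\nabla f,\qquad L=f+\langle\psi,h\rangle,\qquad q=\chi(v)L. \tag{13}$$

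These functions are smooth, $q$ has compact support, and $q=f$ on the feasible set. Since $J(\nabla f+J^T\psi)=-\|h\|^2\psi$, we have

$$J\nabla q=Nh,\qquad N\triangleq\chi(v)\Big(J\frac{\partial\psi}{\partial x}^T-\psi h^T\Big)+\chi'(v)L\,JJ^T. \tag{14}$$

Let $\eta(u)=e^{-1/u}$ for $u>0$ and $\eta(u)=0$ otherwise. Applied to eigenvalues, $\eta$ defines a smooth map on symmetric matrices. Put

$$m=\frac{\det\eta(JJ^T)+\eta(\|\nabla v\|^2)+\operatorname{tr}\eta(-\nabla^2v)}{n+2},\qquad
\gamma=\frac{1+\|N\|^2+\|\nabla q\|^2+\|\nabla^2q\|^2}{m}. \tag{15}$$

Assumption 2′ gives $m>0$ everywhere, so $\gamma$ is smooth.

**Lemma 4:** Let $c\ge\gamma(x)$.

(i) The point $x$ is a second order point of $q+cv$ if and only if it is a second order K-T point of (12).

(ii) If $x$ is a local solution of (12), there are $c_0<\gamma(x)$ and a neighbourhood of $x$ on which $q+c_0v\ge f(x)$.

**Proof:** At $x$, let

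$$s_1=\lambda_{\min}(JJ^T),\qquad s_2=\|\nabla v\|,\qquad s_3=(-\lambda_{\min}(\nabla^2v))_+.$$

Since $\eta(u)\le\min\{1,u_+\}$, we have $m\le\max_is_i$. Therefore

$$\gamma(x)\max_is_i>\max\{\|N\|,\|\nabla q\|,\|\nabla^2q\|\}. \tag{16}$$

(i) At a second order point of $q+cv$ we have $cs_2=\|\nabla q\|$ and $cs_3\le\|\nabla^2q\|$. So (16) forces $cs_1>\|N\|$. By (14), stationarity gives $(N+cJJ^T)h=0$, and hence $h=0$. Since $q+cv=f$ on the feasible manifold, $x$ is a second order K-T point.

Conversely, at a second order K-T point, $\psi(x)$ is the multiplier, $\nabla q=\nabla v=0$, and $\nabla^2v=J^TJ$. Differentiating (14) gives $J\nabla^2q\,d=0$ for $d\in\ker J$. Thus $\nabla^2(q+cv)$ is block diagonal with respect to $\ker J$ and its orthogonal complement. The first block is the reduced Hessian of the Lagrangian. The second is positive definite by (16), because $s_2=s_3=0$.

(ii) By (16), choose $c_0<\gamma(x)$ with $c_0s_1>\|\nabla^2q(x)\|$. For $x'$ near $x$, let $\bar x$ be a nearest feasible point and put $d=x'-\bar x$. Then $d$ is in the range of $J(\bar x)^T$, so $\langle\nabla q(\bar x),d\rangle=0$ by (14). As $x'\to x$, Taylor's formula gives

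$$q(x')+c_0v(x')\ge f(\bar x)+\tfrac12\big(c_0s_1-\|\nabla^2q(x)\|-o(1)\big)\|d\|^2\ge f(x).\qquad\square$$

We cannot use $\gamma(x)$ itself as the penalty, because its gradient would enter. Instead we read the penalty at a second point $y$. An angle $\theta$ releases $y$ whenever $x$ requires a substantially larger penalty, and the released point is drawn towards $x$. Define

$$\begin{aligned}
\kappa(y)&=1+\chi(v(y)/2)\,\big(\gamma(y)+4\|y\|^2\big),\\
A(x,y)&=q(x)+\kappa(y)\,(v(x)-2)+2\|y\|^2,\\
E(x,y)&=A(x,x)+1+\|y-x\|^2,\\
F(x,y,\theta)&=A(x,y)\cos^2\theta+E(x,y)\sin^2\theta.
\end{aligned} \tag{17}$$

Here $x,y\in\mathbb R^n$ and $\theta\in\mathbb R/\pi\mathbb Z$. The function $F$ is smooth. Its value uses only derivatives of $f$ and $h$ of order at most three at $x$ and $y$.

**Lemma 5:** If $(y,\theta)$ is a second order point of $F(x,\cdot,\cdot)$, then $\sin\theta=0$. If also $v(x)\le1$, then $\kappa(y)\ge\gamma(x)$.

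**Proof:** Put $D=E-A$, so that $D(x,x)=1$. We have

$$F_\theta=D\sin2\theta,\qquad F_{\theta\theta}=2D\cos2\theta,\qquad\nabla_yF_\theta=\sin2\theta\,\nabla_yD,$$

$$\nabla_yF=2(y-x)-\cos^2\theta\,\nabla_yD.$$

If $\cos\theta=0$, then $y=x$ and $F_{\theta\theta}=-2$, which is impossible.

If $\sin2\theta\ne0$, then $D=0$ and so $F_{\theta\theta}=0$. Semidefiniteness of the Hessian forces $\nabla_yD=0$. Then $y=x$ and $D=1$, again a contradiction.

Hence $\sin\theta=0$ and $D\ge0$. Since $\|y-x\|^2\le2\|x\|^2+2\|y\|^2$, the inequality $D\geq 0$ gives

$$(2-v(x))(\kappa(x)-\kappa(y))\le1+4\|x\|^2.$$

For $v(x)\le1$ it follows that $\kappa(y)\ge\kappa(x)-1-4\|x\|^2=\gamma(x)$. □

**Theorem 2:** Suppose that (12) satisfies Assumptions 1, 2′ and 3. Then $F$ has compact level sets, and the projection $(x,y,\theta)\mapsto x$ maps

(i) the second order points of $F$ onto the second order K-T points of (12);

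(ii) the local minimizers of $F$ onto the local solutions of (12);

(iii) the global minimizers of $F$ onto the global solutions of (12).

**Proof:** The functions $q$ and $\kappa$ are bounded, and $\kappa\ge1$. Hence, for a constant $M$,

$$F(x,y,\theta)\ge v(x)+\tfrac12\|y\|^2-M, \tag{18}$$

and the level sets are compact.

Let $(x,y,\theta)$ be a second order point. By Lemma 5, $\sin\theta=0$, so $F(\cdot,y,\theta)$ differs from $q+\kappa(y)v$ by a constant. If $v(x)>1$, then $q$ vanishes near $x$ and Assumption 2′ is contradicted. Thus $v(x)\le1$, and Lemmas 5 and 4(i) show that $x$ is a second order K-T point.

On the feasible set, $F(\cdot,y,\theta)$ differs from $f$ by a constant. Therefore local and global minimizers of $F$ project to local and global solutions. A global minimizer exists, and replacing its $x$ by any other global solution leaves $F$ unchanged. This proves (iii).

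It remains to prove surjectivity in (i) and (ii). Let $\hat x$ be feasible, and let $(\hat y,\hat\theta)$ minimize $F(\hat x,\cdot,\cdot)$. By Lemma 5, $\sin\hat\theta=0$ and $\kappa(\hat y)\ge\gamma(\hat x)$. Moreover $\hat y$ minimizes $A(\hat x,\cdot)$, so

$$A(\hat x,\hat y)\le A(\hat x,\hat x)<E(\hat x,\hat y).$$

Hence $F\ge A$ near $(\hat x,\hat y,\hat\theta)$, with equality at that point. It suffices to show that $(\hat x,\hat y)$ is a second order point, respectively a local minimizer, of $A$.

If $\hat x$ is a second order K-T point, Lemma 4(i) gives the required conditions in $x$, and minimality gives those in $y$. The mixed block of the Hessian is $\nabla v(\hat x)\nabla\kappa(\hat y)^T=0$. This proves (i).

If $\hat x$ is a local solution, then $\kappa(y)>c_0$ for $y$ near $\hat y$, with $c_0$ as in Lemma 4(ii). So $A(x,y)\ge A(\hat x,y)\ge A(\hat x,\hat y)$ near $(\hat x,\hat y)$. This proves (ii). □

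**Corollary 1:** Under the assumptions of Theorem 2, apply to $F$ any descent method whose accumulation points are second order points. From every starting point, the sequence $\{x_i\}$ is bounded and all of its accumulation points are second order K-T points of (12).

**Proof:** The iterates remain in a compact level set, and Theorem 2(i) applies. □

Newton's method with cubic regularization [14] is one such method. Inequalities can be handled by the usual squared slack variables.

**Corollary 2:** Suppose that (1) satisfies Assumptions 1–3. Form $F$ for the problem in $(x,s)$ with constraints $g_j(x)+s_j^2=0$ and $h(x)=0$. Then $F$ has compact level sets, and its second order points yield K-T points of (1). Its local and global minimizers yield exactly the local and global solutions of (1).

**Proof:** Put $u_j=g_j+s_j^2$. The new violation satisfies $2v\ge\|g_+\|^2+\|h\|^2$, and it tends to infinity with $s$ when $x$ is bounded. So Assumption 3 holds.

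At a feasible point, a vanishing combination of the new constraint gradients can involve the $j$th inequality only if $s_j=0$, that is, only if $g_j=0$. Assumption 2 then gives full rank.

At a second order point of $v$ we have $u_js_j=0$ and $2u_j+4s_j^2\ge0$. Thus $u_j\ne0$ implies $g_j=u_j>0$. The equation $\nabla_xv=0$ and Assumption 2 now give $u=0$ and $h=0$. Hence Assumption 2′ holds, and Theorem 2 applies.

At a second order K-T point of the new problem, the multipliers satisfy $\lambda_js_j=0$. If $s_j=0$, the direction of $s_j$ is tangent to the constraints, and so $\lambda_j\ge0$. Thus $x$ is a K-T point of (1). Local and global solutions of the two problems correspond, because $s_j=\pm\sqrt{-g_j(x)}$ is continuous on the feasible set. □

On $\mathcal P$, the function of Corollary 2 is a proper formula with $k=2$ and $r=3$. Indeed, the verification of Assumption 2′ is pointwise and applies to any field, and (18) is uniform on compact families of fields. By Theorem 1, this function does have false stationary points for some problems. So second order points cannot be replaced by stationary points in Corollary 2.

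Finally, the second evaluation point cannot be dispensed with, even at the cost of differentiability.

**Theorem 3:** Let $h$ be smooth, with $J$ of rank $\ell$ on the feasible set and $1\le\ell<n$. Let $W$ be a manifold. Suppose that each smooth $f$ is assigned a continuous function $F_f$ on $\mathbb R^n\times W$ with compact level sets, and that $F_f(x,w)$ depends on $f$ only through its germ at $x$. Then, for some $f$, the function $F_f$ has a local minimizer $(x,w)$ such that $x$ is not a K-T point of (12).

**Proof:** The function $M_f(x)=\min_wF_f(x,w)$ is upper semicontinuous and has compact level sets. So it is continuous. It depends on $f$ only through the germ of $f$ at $x$.

Suppose that $M_{f_1}(\xi)<M_{f_2}(\xi)$ at some infeasible $\xi$. Take a closed infeasible ball $K$ about $\xi$ on which $M_{f_2}>M_{f_1}(\xi)$. Let $f$ equal $f_1$ near $\xi$ and $f_2$ near the boundary of $K$. Then $M_f$ attains its minimum over $K$ in the interior. This gives a local minimizer of $F_f$ with infeasible $x$.

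Otherwise $M_f$ is independent of $f$ on the infeasible set. That set is dense, so $M_f$ is independent of $f$ everywhere. Let $\hat x$ minimize it. Since $\ell<n$, there is a linear $f$ for which $\hat x$ is not a K-T point, and $F_f$ has a global minimizer of the form $(\hat x,w)$. □

## 5. CONCLUSION

Whether Fletcher's programme can be completed without a parameter depends on what the unconstrained method guarantees. If it guarantees only stationarity, no proper formula succeeds on all regular problems, so some adjustment such as the test of Glad and Polak is necessary. If it guarantees second order stationarity, the single function (17) suffices for smooth problems with regular constraints and coercive violation, and it is also globally exact.

Two limitations should be kept in view. The proof of Theorem 1 uses properness under errors in the data, continuity of the recovery map $X$, and problems with degenerate K-T points; we have not shown that these can be dropped. The function (17) contains third derivatives and a conservative threshold, and we make no claim about its numerical efficiency.
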